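# SCANNING FOR DIGITAL CONVEX SETS WITH FEW TEMPLATES: THE FUNDAMENTAL LIMIT IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A dictionary of templates has *loss* $L$ if every digital convex set has squared correlation at least $1/L$ with some template. Convexity is meant in the sense of Huo and Ni (2009), which admits objects thinner than a pixel. For an $n$ by $n$ image and $L$ between a large constant and $\sqrt n$, we prove that the smallest such dictionary has size of exact order $n^4/L^4$. Hence the $2/9$ area bound for hv-parallelograms has no counterpart for pixel counts in any dictionary of size $o(n^4)$. A multiscale algorithm attains the trade-off in running time, up to logarithms.

For an $n\times n\times n$ volume and $L$ between a large constant and $n/200$, we determine the size up to logarithms. It follows three different power laws, with transitions at $L=n^{3/5}$ and $L=n^{6/7}$.

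The lower bounds apply to all scan tests and to adaptive statistical query algorithms. In the plane, a nearly linear number of templates or queries requires signal strength $n^{1/4-o(1)}$, whereas order $\sqrt{\log n}$ suffices without a budget.

*Key words and phrases:* Convex sets, detectability, lattice points, multiscale methods, scan statistics, statistical queries.

## 1. Introduction

A scan test correlates a noisy image with a list of templates and reports an object when some correlation is large. The length of the list governs the cost, and the quality of the best match governs the power. For convex objects in an $n$ by $n$ image, Huo and Ni (2009) showed that the exhaustive list is superpolynomial. They also proved that every convex region contains an hv-parallelogram with $2/9$ of its area. They concluded that signals of strength of order $\sqrt{\log n}$ can be detected in $O(n^2\log^2 n)$ operations. It is natural to ask whether better templates could raise the constant $2/9$ at the same cost. We show that, for their class of digital convex sets, no list of that length achieves any positive constant.

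An example shows the obstacle. For an integer $j\ge3$, take the triangle with vertices $(0,0)$, $(j^2,j^2+j)$ and $(j+1,j+2)$. It fits in an image with $n=j^2+j+1$. By Pick's formula it holds exactly $j+2$ pixels: the last vertex and $j+1$ multiples of $(j,j+1)$. An hv-parallelogram drawn at pixel resolution has a pixel in every column, or in every row, that it spans. If it is embedded in this object, it therefore has at most two pixels. If it is not embedded and meets the object in $s$ pixels, it has at least $\max\{s,(s-2)j\}$ pixels. In either case its squared correlation with the object is at most $4/j$, which is of order $n^{-1/2}$. The theorem on areas is not in question. What fails is the passage from areas to pixel counts.

One might hope to repair this with other shapes or with weighted templates. Our results say how much can be gained.

- In the plane, squared correlation $1/L$ takes order $n^4/L^4$ templates, for $L$ from a large constant to $\sqrt n$ (Theorem 3). So the order $n^{-1/2}$ in the example is the best possible with $O(n^2)$ templates. Parallelograms of sub-pixel height attain the whole curve with a fast algorithm, up to logarithms (Theorem 11).
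- In three dimensions, for $L$ from a large constant to $n/200$, the answer up to logarithms consists of three power laws (Theorem 4).
- These bounds give the signal strength needed by scans, and by statistical query algorithms, under a budget (Theorem 12). They are not lower bounds for unrestricted algorithms.

Section 2 states the trade-offs and derives the lower bounds. Section 3 gives the matching dictionaries and the algorithm. Section 4 treats detectability. Related works are reviewed in Section 5, and Section 6 concludes. The longer proofs are in two appendices.

## 2. Formulation and the Size of a Dictionary

Section 2.1 gives the model and Section 2.2 the main theorems. Section 2.3 constructs the objects that are hard to match.

### 2.1. Statistical model

Let $d\in\{2,3\}$, $G=\{0,\ldots,n-1\}^d$ and $N=n^d$. We call the elements of $G$ pixels in both dimensions.

**Definition 1.** (convex set) A set $\Omega\subset G$ is convex if its convex hull has nonempty interior and contains no lattice points other than those of $\Omega$. The class of these sets is $\mathcal F_n$.

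For $d=2$ this is Definition 1 of Huo and Ni (2009). For a nonempty $S\subset G$, put $\phi_S=1_S/\sqrt{|S|}$. We observe $X\in\mathbb R^G$ and test

$$H_0: X=Z\qquad\text{against}\qquad H_a: X=A\phi_\Omega+Z\ \text{ for some }\Omega\in\mathcal F_n,$$

where $Z$ has independent standard normal entries. If $\mu$ is the mean intensity on the object, the *signal strength* is $A=\mu\sqrt{|\Omega|}$. The *risk* of a test is its type-I error probability plus its largest type-II error probability.

**Definition 2.** (dictionary, loss) A template is any unit vector $\psi\in\mathbb R^G$, and a dictionary is a finite set of templates. A dictionary *serves* $\Omega$ with loss $L$ if one of its members has $\langle\psi,\phi_\Omega\rangle\ge L^{-1/2}$. We write $M_d(n,L)$ for the least size of a dictionary that serves all of $\mathcal F_n$ with loss $L$.

If $S\subset\Omega$, then $\langle\phi_S,\phi_\Omega\rangle^2=|S|/|\Omega|$. A pixel version of the $2/9$ theorem would thus mean loss $9/2$.

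Throughout, $n$ is large, $c$ and $C$ are positive absolute constants that may change from line to line, and $L_0$ is a sufficiently large absolute constant. We write $\psi(S)=\sum_{p\in S}\psi(p)$, with $\psi=0$ outside $G$.

### 2.2. The trade-off between size and loss

**Theorem 3.** *Let $L_0\le L\le\sqrt n$ and $R_2=n^4/L^4$. Then*
$$cR_2\le M_2(n,L)\le CR_2 .$$

**Theorem 4.** *Let $L_0\le L\le n/200$ and*

$$R_3=\begin{cases} n^9/L^{15/2}, & L\le n^{3/5},\\ n^6/L^{5/2}, & n^{3/5}\le L\le n^{6/7},\\ n^9/L^{6}, & L\ge n^{6/7}.\end{cases}$$

*Then*
$$cR_3/\log n\le M_3(n,L)\le CR_3\log n .$$

At the upper end of each range, $R_d$ has the order of the number of pixels. Some lower limit on $L$ is needed, since $M_d(n,1)=|\mathcal F_n|$. By Theorem 3, every planar dictionary of size $O(n^2\log^2n)$ has loss at least $c\sqrt{n/\log n}$.

### 2.3. The infeasibility of small dictionaries

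The lower bounds come from a prior under which every template is rarely useful.

**Proposition 5.** *Let $L$ be in the range of Theorem 3 or 4. There is a probability distribution $\pi$ on $\mathcal F_n$ such that, for every template $\psi$ and every $\xi\ge1$,*

$$\pi\{\Omega:\langle\psi,\phi_\Omega\rangle\ge \xi L^{-1/2}\}\le\varepsilon/\xi^2. \tag{2.1}$$

*Here $\varepsilon=C/R_2$ if $d=2$, and $\varepsilon=C(\log n)/R_3$ if $d=3$.*

Taking $\xi=1$ gives $M_d(n,L)\ge1/\varepsilon$, which is the lower bound in both theorems.

The prior is a thin random slab. Let $m=\lfloor n/4\rfloor$, let $k\le m$ exceed a large constant, and put $w=k/m^{d-1}\le1$. Draw $(\theta,t)$ uniformly from $[0,1)^{d-1}\times[0,m)$, write $P$ for this law, and set

$$B=\{(x,z)\in\{0,\ldots,m-1\}^{d-1}\times\mathbb Z:\ 0\le z-\theta\cdot x-t<w\}.$$

This is a subset of $G$, and it is the set of lattice points of a convex region. It has at most one pixel in each column $x$. The *horizontal distance* between $(x,z)$ and $(x',z')$ is $|x-x'|_\infty$.

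For $d=3$ and an ordered non-collinear triple $\tau$ of pixels, put $a(\tau)=P(\tau\subset B)$. Let $W(B)$ be the sum of $a(\tau)$ over all such triples in $B$. Call $B$ *regular* if

1. $k/2\le|B|\le2k$;
2. no line contains more than $r=\lceil10k^{1/d}\rceil$ pixels of $B$;
3. distinct pixels of $B$ have horizontal distance greater than $g=m/(100k^{1/(d-1)})$;
4. when $d=3$, $W(B)\le4\,\mathbb EW$.

**Lemma 6.** *The set $B$ is regular with probability at least $1/2$, and every regular $B$ belongs to $\mathcal F_n$.*

**Proof.** Each column is occupied with probability $w$, and these events are pairwise independent. By Chebyshev's inequality, condition 1 fails with probability at most $4/k\le0.1$.

For a nonzero integer vector $u$, the variable $\theta\cdot u$ is uniform modulo one. At most $(3\rho)^{d-1}$ such vectors have $|u|_\infty\le\rho$.

If condition 2 fails, $B$ contains $r+1$ equally spaced points. The horizontal part $u\neq0$ of their step has $|u|_\infty\le m/r$, and $\theta\cdot u$ is within $w/r$ of an integer. This has probability at most $(3m/r)^{d-1}2w/r\le0.06$. Likewise, condition 3 fails with probability at most $(3g)^{d-1}2w\le0.06$. Condition 4 fails with probability at most $1/4$.

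It remains to show that a regular $B$ is not in a hyperplane. If it were, the lattice of its affine hull would have at most $r^{d-1}<k/2$ residue classes modulo $r$. Two pixels of $B$ would be congruent, and the segment joining them would hold at least $r+1$ pixels of $B$. This contradicts condition 2. ∎

Let $\pi_k$ be the law of $B$ given that it is regular.

**Lemma 7.** *If $d=2$, then for every template $\psi$ and $\lambda\ge4$,*
$$\pi_k\{\psi(B)\ge\lambda\}\le \frac{Ck^4}{n^4\lambda^4}.$$

**Proof.** Fix a regular $B$ with parameters $(\theta,t)$. Suppose that a slab $B'$ with parameters $(\theta',t')$ shares at least $s\ge2$ pixels with it. By condition 3, two shared pixels have horizontal distance $h$ with $sg/2\le h<m$. At both of them, $|(\theta'-\theta)x+t'-t|<w$. Hence

$$|\theta'-\theta|\le\frac{2w}{h}\le\frac{4w}{sg},\qquad |t'-t|\le w+\frac{2wm}{h}\le\frac{6wm}{sg}.$$

These parameters have $P$-probability at most $96(w/g)^2/s^2$, and $w/g=100k^2/m^2$. So, with $\beta=Ck^4/n^4$,

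$$\pi_k\{B':|B\cap B'|>s\}\le\beta/s^2\qquad\text{for all real } s\ge1.$$

Let $\mathcal A=\{B:\psi(B)\ge\lambda\}$ have $\pi_k$-probability $\alpha>0$, and let $f$ be the average of $1_B$ over $\mathcal A$. Then $\lambda\le\langle\psi,f\rangle\le\|f\|$. Also, $\|f\|^2$ is the average of $|B\cap B'|$ over $\mathcal A\times\mathcal A$. Therefore

$$\lambda^2\le1+\int_1^\infty\min\Big\{1,\frac{\beta}{\alpha s^2}\Big\}\,ds\le1+2\sqrt{\beta/\alpha},$$

which gives $\alpha\le16\beta/\lambda^4$. ∎

In three dimensions, slabs with very different orientations can share a whole segment. This produces a second term.

**Lemma 8.** *If $d=3$, then for every template $\psi$ and $\lambda\ge4$,*

$$\pi_k\{\psi(B)\ge\lambda\}\le C\log n\left(\frac{k^6}{n^9\lambda^6}+\frac{k^{5/2}}{n^6\lambda^2}\right).$$

*The second term may be omitted when $\lambda^2\ge44k^{1/3}$.*

The proof is in Appendix A.

**Proof of Proposition 5.** For a regular $B$, the event in (2.1) implies $\psi(B)\ge\lambda$ with $\lambda=\xi\sqrt{k/(2L)}$.

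If $d=2$, or if $d=3$ and $L\ge n^{3/5}$, take $\pi=\pi_k$ with $k=32L\le m$. Then $\lambda=4\xi$. Lemma 7 gives (2.1) in the plane. Lemma 8 gives it for $d=3$, because $R_3=\min\{n^9/L^6,\,n^6/L^{5/2}\}$ in this range.

If $d=3$ and $L<n^{3/5}$, take $k=1000L^{3/2}\le m$. Then $\lambda^2=500\xi^2\sqrt L\ge44k^{1/3}$. Only the first term of Lemma 8 remains, and it is at most $C(\log n)L^{15/2}n^{-9}\xi^{-6}$. ∎

## 3. A Multiscale Approach via Thin Templates

Section 3.1 proves the upper bounds. Section 3.2 shows that in the plane the statistics can also be computed quickly.

### 3.1. Dictionaries that meet the lower bounds

We treat objects according to their size. The $N$ single pixels serve every $\Omega$ with $|\Omega|\le L$. Large objects are served by simplices. In three dimensions, objects of intermediate size can also be served by short arithmetic progressions.

**Lemma 9.** *Let $k\ge1$ and $L\ge L_0$. All $\Omega\in\mathcal F_n$ with $|\Omega|\ge k$ can be served with loss $L$ by $O(1+(N/(kL))^d)$ templates.*

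**Lemma 10.** *Let $d=3$ and $L_0\le L\le n$. For an absolute constant $c_0>0$, all $\Omega\in\mathcal F_n$ with $L\le|\Omega|\le c_0L^{3/2}$ can be served with loss $L$ by $O(n^6L^{-5/2}\log n)$ templates.*

Both lemmas are proved in Appendix B.

**Proof of the upper bounds in Theorems 3 and 4.** Single pixels and Lemma 9 with $k=L$ give
$$M_d(n,L)=O\big(N+(N/L^2)^d\big).$$
This settles Theorem 3 and the third range of Theorem 4. Single pixels, Lemma 10, and Lemma 9 with $k=c_0L^{3/2}$ give
$$M_3(n,L)=O\big(n^3+n^6L^{-5/2}\log n+n^9L^{-15/2}\big).$$
This settles the other two ranges. ∎

### 3.2. A fast algorithm in the plane

We use the halving recursion of the fast discrete Radon transform (Götz and Druckmüller (1996), Brady (1998)), with vertical steps smaller than a pixel.

**Theorem 11.** *Let $d=2$, $n=2^J$ and $1\le L\le\sqrt n$. There is a dictionary that serves $\mathcal F_n$ with loss $CL$, and whose statistics $\langle\psi,X\rangle$ can all be computed in $O(n^4L^{-4}\log^3n)$ arithmetic operations.*

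**Proof.** Put $h_0=L^2/n\le1$. For each $h=2^ih_0\le16n$ with $i\ge0$, put $\delta=h/J$. Consider triples $(I,a,b)$ in which $I$ is a dyadic interval of columns and

$$a,b\in\delta\mathbb Z\cap[-10n,10n],\qquad|a-b|\le|I|+\delta .$$

If $I=\{x\}$, let $S(I,a,b)$ consist of the pixels $(x,y)$ with $|y-a|\le2h$. Otherwise split $I$ into its left and right halves, put $e=\delta\lfloor(a+b)/(2\delta)\rfloor$, and define

$$S(I,a,b)=S(I_-,a,e)\cup S(I_+,e,b). \tag{3.1}$$

Both new triples satisfy the constraints. The dictionary consists of $\phi_S$ for all nonempty sets so defined, their transposes, and the single pixels.

*Cost.* Cumulative column sums handle the case $|I|=1$. Then (3.1) gives the sum of $X$ over $S$, and also $|S|$, in constant time per triple. For given $h$ and $|I|$ there are $O\big((n/|I|)(n/\delta)(1+|I|/\delta)\big)$ triples. Summing over $|I|$ and $h$ gives $O(J^3n^2/h_0^2)$, as claimed.

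*Loss.* Let $k=|\Omega|>L$. After transposing if necessary, the horizontal extent $\ell$ of $\Omega$ is at least its vertical extent. A line $\Gamma$ through a leftmost and a rightmost pixel then has slope in $[-1,1]$. By Pick's formula the hull of $\Omega$ has area at most $k$. Hence $\Omega$ is within vertical distance $2k/\ell\le8n$ of $\Gamma$.

Take the least available $h\ge2k/\ell$, and the least power of two $s>\ell$. Then $hs\le\max\{h_0s,8k\}\le\max\{L^2,8k\}$. The columns of $\Omega$ lie in at most two adjacent dyadic intervals of length $s$. One of them, $I=[x_0,x_0+s)$, carries at least $k/2$ pixels of $\Omega$.

Let $a$ and $b$ be the heights of $\Gamma$ at $x_0$ and $x_0+s$, rounded to $\delta\mathbb Z$, and let $S=S(I,a,b)$. The accumulated rounding error in any column is at most $(J+1)\delta/2\le h$. So $S$ contains all pixels of $\Omega$ over $I$, and $S$ is within vertical distance $3h$ of $\Gamma$.

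Thus $S\cup\Omega$ is a non-collinear set in a parallelogram of area at most $12hs$. Pick's formula gives $|S|\le24hs+2$, and

$$\langle\phi_S,\phi_\Omega\rangle^2\ge\frac{(k/2)^2}{k(24hs+2)}\ge\frac{ck}{k+L^2}\ge\frac cL. \qquad ∎$$

## 4. Detectability under a Budget

We consider two kinds of detectors. A *scan of size $M$* has fixed templates $\psi_1,\dots,\psi_M$ and arbitrary thresholds $t_1,\dots,t_M$. It rejects $H_0$ when $\langle\psi_i,X\rangle>t_i$ for some $i$. Scans with size-dependent penalties are included.

A *statistical query algorithm* may be adaptive, randomized and nonlinear. Regard $X$ as the normalized sum of $T\ge A^2$ independent frames. A frame $Y$ has identity covariance, with mean $0$ under $H_0$ and mean $A\phi_\Omega/\sqrt T$ under $H_a$. A query is any function $f$ of a frame with finite null standard deviation $\sigma_f$. The answer may be any number within $\sigma_f/\sqrt T$ of $\mathbb Ef(Y)$. The algorithm sees only the answers, and its risk is computed for the least favorable ones. This is a variant of the models of Kearns (1998) and Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017).

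**Theorem 12.** *Let $L$ and $\varepsilon$ be as in Proposition 5.*

(a) *Every scan of size $M$ has risk at least $1-M\varepsilon-AL^{-1/2}(\sqrt{2\log M}+2)$.*

(b) *If $A^2\le L/8$, every algorithm making at most $M$ queries has risk at least $1-2M\varepsilon$.*

(c) *Let $M\ge M_d(n,L)$. If $A\ge4\sqrt{L\log M}$, some scan of size at most $M$ has risk at most $2/M$. If $A>2\sqrt L$, some algorithm with at most $M$ queries has risk zero.*

**Proof.** (a) We may assume $M\varepsilon<1$. By (2.1), some $\Omega$ shifts every statistic upward by less than $\eta=AL^{-1/2}$. We use Nazarov's inequality (Chernozhukov, Chetverikov and Kato (2017, Theorem 1)). It states that a centered Gaussian vector $(U_1,\ldots,U_M)$ with unit variances satisfies

$$\Pr(U_i\le t_i\ \forall i)-\Pr(U_i\le t_i-\eta\ \forall i)\le\eta(\sqrt{2\log M}+2).$$

So the acceptance probability under $\Omega$ falls short of that under $H_0$ by at most this amount.

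(b) Fix a query $f$ with $\sigma_f>0$. Let $\mathcal A$ be the set of $\Omega$ with $\mathbb E_\Omega f-\mathbb E_0f>\sigma_f/\sqrt T$, and suppose $\pi(\mathcal A)\ge\varepsilon$. Let $\bar\phi$ and $\bar\Lambda$ be the $\pi$-averages over $\mathcal A$ of $\phi_\Omega$ and of the likelihood ratio $\Lambda_\Omega$ of one frame. Since $A^2\le T$,

$$\mathbb E_0\Lambda_\Omega\Lambda_{\Omega'}-1=\exp\big(A^2\langle\phi_\Omega,\phi_{\Omega'}\rangle/T\big)-1\le2A^2\langle\phi_\Omega,\phi_{\Omega'}\rangle/T .$$

The Cauchy–Schwarz inequality gives $1/T<\mathbb E_0(\bar\Lambda-1)^2\le2A^2\|\bar\phi\|^2/T$. Hence $\|\bar\phi\|^2>4/L$. On the other hand, integrating (2.1) for $\psi=\bar\phi/\|\bar\phi\|$ gives

$$\|\bar\phi\|\le L^{-1/2}\big(1+\varepsilon/\pi(\mathcal A)\big)\le2L^{-1/2},$$

a contradiction. The same argument applies to $-f$. So $\mathbb E_0f$ is a permitted answer for all $\Omega$ outside a set of $\pi$-probability at most $2\varepsilon$. This also holds trivially if $\sigma_f=0$.

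Answer with $\mathbb E_0f$ whenever that is permitted. Given the random seed of the algorithm, its queries under $H_0$ are then fixed. With $\pi$-probability at least $1-2M\varepsilon$, the run under $\Omega$ is identical to the run under $H_0$. Averaging over the seed proves (b).

(c) Use an optimal dictionary. For the scan, take all thresholds equal to $2\sqrt{\log M}$ and apply the Gaussian tail bound. For the queries, take $f=\langle\psi_i,\cdot\rangle$ and reject if an answer exceeds $1/\sqrt T$. ∎

**Corollary 13.** *Let $d=2$, $Cn^2\le M=o(n^4)$, and*
$$A_*=(n^4/M)^{1/8}.$$
*Every scan of size $M$ has risk at least $1-o(1)$ if $A=o(A_*/\sqrt{\log n})$, and some such scan has risk $o(1)$ if $A\ge CA_*\sqrt{\log n}$. The same statements hold for algorithms with $M$ queries, without the logarithmic factors.*

**Proof.** For the lower bounds, take $L=\gamma_nA_*^2$ with $\gamma_n\to0$ sufficiently slowly. For the upper bounds, take $L$ to be the multiple of $A_*^2$ at which the upper bound of Theorem 3 equals $M$. ∎

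Thus a budget of $n^{2+o(1)}$ requires strength $n^{1/4-o(1)}$. By part (c) with $L=L_0$, a scan of size $O(n^4)$ needs only strength $O(\sqrt{\log n})$.

## 5. Related Works

*Approximating dictionaries.* Arias-Castro, Donoho and Huo (2005) introduced hv-parallelograms and built fast detectors from nets in the correlation metric. Small approximating families are also central to Walther (2010) and Arias-Castro, Candès and Durand (2011). Brunel (2014) studies minimax detection of convex sets without a computational budget. The closest result to ours is the $2/9$ theorem of Huo and Ni (2009), which is sharp for one family of shapes.

We know of no earlier lower bound for digital convex sets that covers all dictionaries. The usual packing argument gives none at large loss, since two disjoint objects can share a template once $L\ge2$.

*Query lower bounds.* Overlaps between random alternatives drive the testing bounds of Addario-Berry, Broutin, Devroye and Lugosi (2010). The step from average correlation to query complexity in Theorem 12(b) follows Feldman et al. (2017). Wang, Gu and Liu (2015) take a similar approach for normal means supported on sparse sets and matchings. Our contribution to that argument is Proposition 5.

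*Geometric tools.* Bounding the overlap of two strips by their angle goes back to Córdoba (1977). Lemma 7 applies this idea below the pixel scale. Finding collinear lattice points through congruences is the device of Rabinowitz (1989). The volume estimate in Lemma 15 is of the kind used by Bárány and Füredi (1987) to count empty simplices. The maximal disjoint family in that lemma imitates the economic cap covering of Bárány and Larman (1988).

## 6. Conclusion and Discussion

We have found how many templates are needed to match all digital convex sets, from large constant loss down to dictionaries of linear size. The answer is exact up to constants in the plane, and up to logarithms in three dimensions.

The hard objects are thinner than a pixel, and the hardest consist of widely separated pixels. Excluding such objects changes the problem. For example, the proof of Theorem 11 with $h_0=1$ gives loss $O(1+\ell/|\Omega|)$ for a planar object of extent $\ell$. This is bounded for connected objects, in agreement with the practical message of Huo and Ni (2009). Our results show that some restriction of this type is necessary.

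Three questions remain open. The first is whether the logarithms in Theorem 4 can be removed. The second is the form of the curve in dimension four and higher, where slabs can share flats of several dimensions. The third is whether an algorithm outside the two models of Section 4 can do better in nearly linear time.

## Appendix A: Proof of Lemma 8

Replacing $\psi$ by $|\psi|$, we may assume $\psi\ge0$. For a triple $\tau=(p_1,p_2,p_3)$, put $\Psi(\tau)=\psi(p_1)\psi(p_2)\psi(p_3)$, so that $\sum_\tau\Psi(\tau)^2\le1$. Let $\Theta(B)$ be the sum of $\Psi(\tau)$ over the ordered non-collinear triples in $B$.

Suppose that $\psi(B)\ge\lambda$ and that $\psi(B\cap\Gamma)\le\lambda/2$ for every line $\Gamma$. Choose $p_1$, then $p_2\ne p_1$, then $p_3$ off their line. This shows that $\Theta(B)\ge\lambda^3/4$. It therefore suffices to bound the probabilities of two cases.

**Case 1: $\Theta(B)\ge\lambda^3/4$.**

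We first show that a non-collinear triple $(x_i,z_i)$ in a slab has non-collinear columns. Otherwise, after reordering, $x_i=x_1+j_iu$ for an integer vector $u$ and integers $0=j_1<j_2<j_3<m$. The slab inequalities show that the integer

$$(j_3-j_2)z_1-j_3z_2+j_2z_3$$

has absolute value less than $mw=k/m\le1$. It is thus zero, and the triple is collinear.

Let $D=|\det(x_2-x_1,x_3-x_1)|\ge1$. The map $(\theta,t)\mapsto(\theta\cdot x_i+t)_{i\le3}$ has Jacobian $D$, so
$$a(\tau)\le\frac{w^3}{mD}.$$
Modulo one, this map preserves the uniform law on the torus. So the three columns are all occupied with probability $w^3$, and
$$\mathbb EW\le \frac{w^6}{m}\sum \frac1D,$$
where the sum is over triples of columns with $D\ne0$.

To bound the sum, fix $x_1$ and $u=x_2-x_1=qu_0$, with $u_0$ primitive and $q\ge1$. Each value of $\det(u_0,x_3-x_1)$ is taken by at most $3m/|u_0|_\infty$ columns $x_3$. These values are integers of size at most $2m^2$. The sum over $x_3$ is therefore at most $Cm(\log m)/|u|_\infty$. Summing over $u$ and $x_1$ gives $\sum1/D\le Cm^4\log m$. Hence

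$$\mathbb EW\le Ck^6n^{-9}\log n. \tag{A.1}$$

Triples with $a(\tau)=0$ almost surely do not occur. By the Cauchy–Schwarz inequality,
$$\Theta(B)^2\le W(B)\sum_{\tau\subset B}\frac{\Psi(\tau)^2}{a(\tau)} .$$
The last sum has $P$-expectation at most one. Condition 4 now gives $\mathbb E[\Theta(B)^2;\,B\text{ regular}]\le4\,\mathbb EW$. Markov's inequality, Lemma 6 and (A.1) yield the first term of the lemma.

**Case 2: $\psi(B\cap\Gamma)>\lambda/2$ for some line $\Gamma$.**

Since $\|\psi\|=1$, we have $|B\cap\Gamma|>\lambda^2/4\ge4$. Condition 2 gives $|B\cap\Gamma|\le11k^{1/3}$, so this case is impossible when $\lambda^2\ge44k^{1/3}$.

For each power of two $b\ge2$, fix a partition of the lattice points of every lattice line into *blocks* of $b$ consecutive points. The *enlargement* of a block is its union with the three nearest blocks on each side. Call a block *heavy* if its enlargement has $\psi$-mass greater than $\lambda/2$.

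Choose $b$ with $2b\le|B\cap\Gamma|<4b$. The set $B\cap\Gamma$ is a run of consecutive lattice points. It contains a block and lies in the enlargement of that block. So $B$ contains a heavy block.

Let $H$ be the number of heavy blocks of size $b$. It is finite, because each of their enlargements contains at least two pixels of $G$. Let $F$ be the sum of the indicators of these enlargements. Enlargements on different lines share at most one point. Each enlargement has $7b$ points and meets at most 13 enlargements on its own line. Therefore

$$(H\lambda/2)^2\le\langle\psi,F\rangle^2\le\|F\|^2\le H^2+91bH .$$

As $\lambda\ge4$, this gives $H\le Cb/\lambda^2$.

Two given points at horizontal distance $h>0$ lie in $B$ with $P$-probability at most $2w^2/(mh)$. Indeed, given the other coordinate of $\theta$, one coordinate is confined to an interval of length $2w/h$. Then $t$ is confined to an interval of length $w$.

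By condition 3, the ends of a block in a regular $B$ have $h\ge(b-1)g\ge bg/2$. The probability that $B$ is regular and contains a heavy block of size $b$ is thus at most

$$\frac{Cb}{\lambda^2}\cdot\frac{4w^2}{mbg}\le\frac{Ck^{5/2}}{n^6\lambda^2}.$$

There are $O(\log n)$ values of $b$. This gives the second term. ∎

## Appendix B: Proofs of Lemmas 9 and 10

The *lattice width* of a convex body in $\mathbb R^j$ is the least length of its image under a nonzero integer linear form. We use three classical facts.

- **Flatness.** A convex body in $\mathbb R^j$ whose lattice width exceeds a constant $\omega_j$ contains a lattice point (Khinchine's theorem; see Kannan and Lovász (1988)).
- **Blichfeldt's (1921) inequality.** A convex body $K\subset\mathbb R^j$ with $j+1$ affinely independent lattice points has at most $j!\,\mathrm{vol}(K)+j$ lattice points.
- **Maximal simplices.** Let $S$ have the largest volume among simplices with vertices in a compact set that affinely spans $\mathbb R^j$. Every point of the set has barycentric coordinates at most one with respect to $S$. So the set lies in a translate of $-jS$.

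**Lemma 14.** *For every $\Omega\in\mathcal F_n$ there is a simplex $\Delta$, possibly of lower dimension, with vertices in $\Omega$ and with at least $c|\Omega|$ lattice points. Moreover, $\Delta$ lies in a $d$-dimensional lattice simplex $\Delta'\subset[-Cn,Cn]^d$ of volume at most $C|\Omega|$.*

**Proof.** We first find $\Delta$ with relative volume at most $C|\Omega|$. Relative volume is measured in the affine hull, normalized so that the lattice there has covolume one. We allow $\Omega$ to have any affine dimension $j$ and use induction on $j$. The case $j=0$ is trivial.

Identify the lattice of the affine hull with $\mathbb Z^j$, and let $S$ be a simplex of largest volume with vertices in $\Omega$. If $S$ has lattice width at most $2\omega_j$, then $\Omega$ lies in at most $2j\omega_j+1$ parallel lattice hyperplanes. Apply the induction hypothesis to the largest section.

Otherwise, flatness gives $\frac12S+\mathbb Z^j=\mathbb R^j$. By averaging, some translate $y+\frac12S$ has at least $2^{-j}\mathrm{vol}(S)$ lattice points. After a lattice shift we may take $y\in\frac12S$, and then $y+\frac12S\subset S$. Using Blichfeldt's inequality and $\mathrm{vol}(S)\ge1/j!$, we get

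$$2^{-j}\mathrm{vol}(S)\le|S\cap\mathbb Z^j|\le|\Omega|\le j!\,j^j\,\mathrm{vol}(S)+j\le C\,\mathrm{vol}(S).$$

So $\Delta=S$ works.

To obtain $\Delta'$, add vertices one at a time. Let $H$ be the affine hull of the current simplex, of dimension $i<d$, and let $e$ be a coordinate vector not parallel to $H$. The lattice points of $H+\mathbb Re$ lie in equally spaced translates of $H$, and the next translate is within distance one of $H$. Its lattice points are invariant under shifts by the edge vectors of the simplex. One of them is therefore within $O(n)$ of the simplex. Adding it as a vertex divides the relative volume by $i+1$. ∎

**Lemma 15.** *For $0<V\le N$ there is a family of $O((N/V)^d)$ simplices, each of volume $O(V)$, such that every convex body $K\subset[-Cn,Cn]^d$ of volume at most $V$ lies in one of them.*

**Proof.** By adding a ball of radius at most $n$, we may assume that $K$ has volume exactly $V$ and lies in a fixed cube $Q$ of side $O(n)$.

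Consider the simplices $S\subset Q$ with $d^{-d}V\le\mathrm{vol}(S)\le V$. Let $U(S)$ be the set of ordered $(d+1)$-tuples in $S$ that span at least half its volume. By affine invariance, $U(S)$ has measure at least $cV^{d+1}$.

The set of all tuples $(p_0,\ldots,p_d)\in Q^{d+1}$ that span volume at most $V$ has measure $O(VN^d)$. To see this, let $h_i$ be the distance from $p_i$ to the affine hull of its predecessors. Given the other points, $p_d$ is confined to a set of measure $O(Vn^{d-1}/(h_1\cdots h_{d-1}))$. For $1\le i\le d-1$ we have $\int_Qh_i^{-1}dp_i=O(n^{d-1})$, because that hull has codimension at least two. Integrating in the order $p_d,\ldots,p_0$ gives the bound.

A maximal family of these simplices with pairwise disjoint sets $U(S)$ thus has $O((N/V)^d)$ members.

Let $S$ be a largest simplex in $K$. Its volume is in the stated range, so $U(S)$ meets $U(S')$ for some member $S'$ of the family. A common tuple spans a simplex $S_0\subset S\cap S'$ of volume at least $\mathrm{vol}(S)/2$. Since $S$ is largest, all points of $K$ have barycentric coordinates in $[-2,2]$ with respect to $S_0$. Their coordinates with respect to $S'$ are then at least $-2(d+1)$. So $K$ lies in the dilate of $S'$ by the factor $1+2(d+1)^2$ about its centroid. These dilates form the required family. ∎

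**Proof of Lemma 9.** The template $\phi_G$ serves every $\Omega$ with $|\Omega|\ge N/L$. Consider next the objects with $k\le|\Omega|<2k$, where $kL<N$. Apply Lemma 15 with $V=\gamma kL$, for a small constant $\gamma$.

If $L_0$ is large in terms of $\gamma$, the simplex $\Delta'$ of Lemma 14 has volume at most $V$. It then lies in a member $K$ of the family. The set $S=K\cap G$ contains at least $c|\Omega|$ pixels of $\Omega$, and $|S|\le CV$ by Blichfeldt's inequality. For small $\gamma$,
$$\langle\phi_S,\phi_\Omega\rangle^2\ge\frac{c^2k}{CV}\ge\frac1L .$$
This uses $O((N/(kL))^d)$ templates. Summing over $k,2k,4k,\ldots$ completes the proof. ∎

**Proof of Lemma 10.** Consider the objects with $k\le|\Omega|<2k$, where $L\le k\le c_0L^{3/2}$. For a large constant $\kappa$, put

$$r=\lceil2k/L\rceil\le3k/L,\qquad \rho=\kappa\, n\,r^{3/2}k^{-1/2},\qquad c_0=1/(6\kappa).$$

Then $\rho\le n$. Also $\rho\ge nkL^{-3/2}\ge k^{1/3}$, because $k\ge L$ and $L\le n$.

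Call an ordered pair of distinct pixels $(p,q)$ *admissible* if $q-p\in r\mathbb Z^3$ and $|q-p|_\infty\le\rho$. The number of admissible pairs is at most
$$N(3\rho/r)^3=O(N^2L^{-3/2}).$$
To each pair attach the template $\phi_S$, where $S=\{p+i(q-p)/r:0\le i\le r\}$. If $p,q\in\Omega$, then $S\subset\Omega$ and $|S|/|\Omega|\ge1/L$.

Take $\Delta$ and $\Delta'$ from Lemma 14, so that $\Delta$ has at least $c_1k$ pixels for an absolute constant $c_1$. Since $\Delta'$ is a convex body of volume $O(k)$, it lies between two parallel planes at distance $O(k^{1/3})$. Partition space into cubes of side $\rho$. Then $\Delta$ meets $O((n/\rho)^2)$ of them.

Classify the pixels of $\Delta$ by cube and by residue modulo $r$. The number of classes is $O(r^3n^2/\rho^2)=O(k/\kappa^2)$, which is at most $c_1k/2$ for large $\kappa$. So $\Delta$ contains at least $c_1k/2$ admissible pairs.

A uniformly chosen admissible pair therefore lies in $\Delta$ with probability at least $ckL^{3/2}/N^2$. There are at most $N^4$ possible simplices $\Delta$. By the union bound, some list of $O(N^2(\log n)/(kL^{3/2}))$ pairs has a member in each of them. Summing over $k=L,2L,4L,\ldots$ gives $O(n^6L^{-5/2}\log n)$ templates. ∎
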